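\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\bm}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Ran}{Range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Angle and Bearing Rigidity in Directed Networks:\\ Degenerate Configurations and Global Equivalence under Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare angle rigidity with body-frame bearing rigidity for directed sensing graphs in every dimension $d\ge2$.
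Presenza, Colombo, Mas and Giribet proved that a non-degenerate framework is infinitesimally bearing rigid exactly when it is infinitesimally angle rigid and every robot has $d-1$ independent bearings.
First, we remove the non-degeneracy hypothesis. For all frameworks with distinct positions, we bound the two rigidity forms by each other with sharp constants, compute the exact difference between their nullities, and prove that the equivalence always holds for \emph{local} rigidity.
Then we turn to \emph{global} rigidity. For generic frameworks satisfying a common-observation condition, angles and bearings admit the same configurations up to a mirror image.
If a graph on at least $d+k+1$ robots stays generically infinitesimally angle rigid after the loss of up to $k\ge1$ robots, then global angle rigidity, and with it the global equivalence, holds outside a set of codimension at least $k$.
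This bound is attained for all $d$ and $k$. Without redundancy, the global equivalence can fail at every generic configuration.
\end{abstract}

\section{Introduction}

A team of robots equipped with cameras can localize itself from the directions in which its members see one another.
These directions may be used directly, as \emph{bearings}, or through the \emph{angles} between them.
Bearings are measured in body frames, so the attitudes become additional unknowns. Angles do not involve the attitudes.
Rigidity theory allows us to ask how much information is lost in passing from bearings to angles.

Bearing rigidity is well understood when the robots share a reference frame \cite{Zhao}, and it has been extended to body frames and directed graphs \cite{Zelazo,Michieletto}.
The first comparisons with angle rigidity concerned undirected graphs in the plane.
Jing et al.\ \cite{Jing} proved that the infinitesimal notions agree, and Huang and Jing \cite{HuangJing} treated signed angles.
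Recently, Huang et al.\ \cite[Theorem 3.12]{Huang} proved that the global notions agree for generic undirected frameworks in the plane.
In three dimensions, \cite{Dihedral} gives a rank comparison between common-frame bearings and a different measurement, signed dihedral angles.

For directed graphs and body-frame bearings, the basic result is due to Presenza, Colombo, Mas and Giribet \cite[Theorem 1]{Presenza}.
Call a framework degenerate if some robot has at least $d$ bearings and they fail to span $\R^d$. For non-degenerate frameworks and the \emph{infinitesimal} notions of rigidity, they proved
\begin{equation}
\text{bearing rigid}\iff\text{angle rigid, and every robot has $d-1$ independent bearings.}
\label{eq:equiv}
\end{equation}
They first stated this for $d\in\{2,3\}$, and their revised version \cite{PresenzaRev} covers all $d\ge2$.
The theorem excludes common situations, such as a team of aerial robots at one altitude in which some robot sees three others.
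It also leaves open how the rigidity margins compare, and whether angles admit distant false solutions that bearings rule out.

Our first contribution, Theorem~\ref{thm:all}, applies to every framework with distinct positions.
It compares the angle and bearing rigidity forms, with constants that do not depend on the number of robots.
It replaces non-degeneracy by a necessary and sufficient condition, and thus contains the theorem of \cite{Presenza,PresenzaRev}.
It also shows that \eqref{eq:equiv} has no exceptions for local rigidity.

Our second contribution is a global form of \eqref{eq:equiv} for directed graphs in all dimensions.
Here some hypothesis on the graph is needed, because the generic equivalence of \cite{Huang} is false for directed graphs.
Theorem~\ref{thm:linked} proves the equivalence at generic configurations when the robots are connected through common observations of suitable redundant robots.
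Theorem~\ref{thm:codim} shows that, for graphs on at least $d+k+1$ robots that tolerate the loss of $k$ robots, the equivalence fails only in codimension at least $k$, and that this bound is optimal.
Its generic case is an angle analogue of Tanigawa's theorem that vertex-redundantly rigid graphs are globally rigid for distance measurements \cite{Tanigawa}, and the idea of deleting a vertex comes from there.
Since no distance is measured in our setting, the proof instead solves a functional equation for the ratios of distances.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:all} treats arbitrary configurations and Section~\ref{sec:global} treats global rigidity.
Section~\ref{sec:examples} gives the examples that establish sharpness, and Section~\ref{sec:concl} concludes. Two auxiliary lemmas are proved in the Appendix.

\section{Preliminaries and Notation}
\label{sec:prelim}

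Throughout, $d\ge2$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.
The sensing graph $\G=(\V,\mathcal E)$ is directed, has no loops, and has $N\ge3$ vertices.
Robot $i$ observes the robots in $\mathcal O_i=\{j:(i,j)\in\mathcal E\}$, and $m_i=|\mathcal O_i|$.
Deleting a set $S$ of robots and their edges gives $\G-S$.

A \emph{configuration} $\bm p=[p_i]_{i\in\V}\in\R^{dN}$ always has pairwise distinct points. The attitudes are $\bm R\in\mathrm{SO}(d)^N$.
Two configurations are \emph{similar} if they differ by a translation, a positive scaling and an orthogonal map. Equivalently, their pairwise distances are proportional.
Put $d_{ij}=\|p_j-p_i\|$ and $\beta_{ij}=(p_j-p_i)/d_{ij}$.
Let $F_i=F_i(\bm p)\in\R^{d\times m_i}$ have the columns $\beta_{ij}$, $j\in\mathcal O_i$, and let $r_i=\rank F_i$.
The side condition in \eqref{eq:equiv} is
\begin{equation}
r_i\ge d-1\quad\text{for all } i\in\V. \tag{D}\label{eq:D}
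\end{equation}
The derivative of $F_i$ along a velocity $\bm v\in\R^{dN}$ is denoted by $X_i(\bm v)$. Its columns are $(I-\beta_{ij}\beta_{ij}^\top)(v_j-v_i)/d_{ij}$.

A configuration is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$.
We use two standard facts of real algebraic geometry, both consequences of cell decomposition; see \cite{BCR}.
\begin{itemize}
\item[(S1)] A set defined by a first-order formula in polynomial equations and inequalities over $\mathbb Q$ is semialgebraic. Its dimension is the largest transcendence degree over $\mathbb Q$ of one of its points. In particular, it has nonempty interior if it contains a generic point.
\item[(S2)] If the projection to $\R^a$ of a semialgebraic set $\mathcal Z\subseteq\R^a\times\R^b$ has nonempty interior, then $\mathcal Z$ contains the graph of an analytic semialgebraic map defined on a nonempty open subset of $\R^a$.
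\end{itemize}

\subsection{Bearing Rigidity}

The bearing function is $\bm\beta(\bm p,\bm R)=(R_i^\top F_i)_{i\in\V}$.
Write $\dot R_i=\Omega_iR_i$ with $\Omega_i\in\mathfrak{so}(d)$. After each block is rotated to the common frame, the differential of $\bm\beta$ is
\[
B[\bm v;\bm\Omega]=\big(X_i(\bm v)-\Omega_iF_i\big)_{i\in\V}.
\]
It takes values in the space $\mathcal Y$ of tuples $(Y_i)$ in which each column of $Y_i$ is orthogonal to the corresponding column of $F_i$. Thus $\dim\mathcal Y=(d-1)|\mathcal E|$.
The trivial motions form the subspace
\[
\mathcal T_b=\{[\bm v;\bm\Omega]:\ v_i=\kappa p_i+\Omega p_i+t,\ \ \Omega_i=\Omega,\ \ \kappa\in\R,\ \Omega\in\mathfrak{so}(d),\ t\in\R^d\}.
\]

\begin{definition}
A framework $(\G,(\bm p,\bm R))$ is \emph{infinitesimally bearing rigid} (IBR) if $\Null B=\mathcal T_b$.
It is \emph{globally bearing rigid} (GBR) if, for every $(\bm q,\bm Q)$ with $\bm\beta(\bm q,\bm Q)=\bm\beta(\bm p,\bm R)$, (i) $\bm q$ is similar to $\bm p$, and (ii) $\bm q=\bm p$ implies $\bm Q=\bm R$.
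It is \emph{locally bearing rigid} (LBR) if this holds for all such $(\bm q,\bm Q)$ near $(\bm p,\bm R)$.
\end{definition}

The rotations that fix the columns of $F_i$ form a copy of $\mathrm{SO}(d-r_i)$. Hence requirement (ii) is equivalent to \eqref{eq:D}, both locally and globally.

\subsection{Angle Rigidity}

The angle function $\bm\alpha(\bm p)$ lists the cosines $\alpha_{ijl}=\beta_{ij}^\top\beta_{il}$ for $j,l\in\mathcal O_i$ with $j<l$. These are the entries above the diagonal of the Gram matrices $F_i^\top F_i$.
Since the diagonal entries are constant, its differential $A=A_{\G}(\bm p)$ satisfies
\begin{equation}
\|A\bm v\|^2=\tfrac12\sum_{i\in\V}\|F_i^\top X_i(\bm v)+X_i(\bm v)^\top F_i\|^2 .
\label{eq:A}
\end{equation}
Let $\mathcal T_a$ be the space of the $\bm v$-components of $\mathcal T_b$.

\begin{definition}
A framework $(\G,\bm p)$ is \emph{infinitesimally angle rigid} (IAR) if $\Null A=\mathcal T_a$.
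It is \emph{globally angle rigid} (GAR) if every $\bm q$ with $\bm\alpha(\bm q)=\bm\alpha(\bm p)$ is similar to $\bm p$.
It is \emph{locally angle rigid} (LAR) if this holds for all such $\bm q$ near $\bm p$.
A graph is \emph{generically IAR} if it is IAR at one, and hence at every, generic configuration.
\end{definition}

\section{Relation between Angle and Bearing Rigidity at All Configurations}
\label{sec:all}

We begin by eliminating the attitudes. Let $Z_i=Z_i(\bm v)$ be the component of $X_i(\bm v)$ orthogonal to $\{\Omega F_i:\Omega\in\mathfrak{so}(d)\}$, and let $Z\bm v=(Z_i)_{i\in\V}\in\mathcal Y$. Then
\[
\|Z\bm v\|=\min_{\bm\Omega}\|B[\bm v;\bm\Omega]\|.
\]
Let $\lambda_a$ and $\lambda_b$ be the minima of $\|A\bm v\|^2$ and $\|Z\bm v\|^2$ over unit vectors $\bm v\perp\mathcal T_a$.
Under \eqref{eq:D}, $\lambda_a$ is the angle rigidity eigenvalue of \cite{Presenza}. The number $\lambda_b$ is its counterpart for positions estimated from body-frame bearings.

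A robot with $m_i\le1$ measures no angle and has $Z_i=0$.
For the other robots, let $\mu_i$ be the $\min\{d,m_i\}$-th largest eigenvalue of $F_iF_i^\top$.

\begin{definition}
The \emph{bending space} of a framework is
\[
\mathcal N=\{(Y_i)\in\mathcal Y:\ F_i^\top Y_i=0\ \text{ and }\ Y_iF_i^\top=0\ \text{ for all } i\}.
\]
Its dimension is $\nu=\sum_i(d-r_i)(m_i-r_i)$. The \emph{defect} of the framework is $\delta=\dim(\mathcal N\cap\Ran B)$.
\end{definition}

A bending moves the bearings of a robot out of their span, in a pattern orthogonal to all rotations.
Under \eqref{eq:D}, we have $\nu=0$ exactly when the framework is non-degenerate.

\begin{theorem}
\label{thm:all}
Let $(\G,(\bm p,\bm R))$ be any framework in $\mathrm{SE}(d)$, $d\ge2$.
\begin{enumerate}
\item[(a)] For every velocity $\bm v$, with $i$ ranging over the robots that have $m_i\ge2$,
\begin{align}
\sum_i\|F_i^\top Z_i\|^2&\le\|A\bm v\|^2\le2\sum_i\|F_i^\top Z_i\|^2,\label{eq:form1}\\
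\sum_i\mu_i\|Z_i\|^2&\le\|A\bm v\|^2\le\sum_im_i\|Z_i\|^2.\label{eq:form2}
\end{align}
In particular, if there is such a robot, then $(\min_i\mu_i)\,\lambda_b\le\lambda_a\le(\max_im_i)\,\lambda_b$.
\item[(b)] With $s=(d-1)|\mathcal E|-\rank B$,
\[
\dim\Null A=\dim\Null B-\sum_{i\in\V}\binom{d-r_i}{2}+\delta,\qquad \nu-s\le\delta\le\nu .
\]
The framework is IAR and satisfies \eqref{eq:D} if and only if it is IBR and $\delta=0$.
\item[(c)] The framework is LBR if and only if it is LAR and satisfies \eqref{eq:D}.
\end{enumerate}
\end{theorem}

Part (c) rests on a comparison of finite residuals. Define
\[
e_a(\bm q)=\|\bm\alpha(\bm q)-\bm\alpha(\bm p)\|,\qquad
e_b(\bm q)=\min_{\bm Q\in\mathrm{SO}(d)^N}\|\bm\beta(\bm q,\bm Q)-\bm\beta(\bm p,\bm R)\|.
\]
The next estimate and Lemma~\ref{lem:matrix} in the Appendix are variants of the inequalities between Gram and Procrustes distances used in low-rank matrix recovery \cite{Tu,Ge}.

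\begin{proposition}
\label{prop:finite}
The set $\mathcal U=\{\bm q:\det(F_i(\bm q)F_i(\bm p)^\top)\ge0\text{ for all }i\}$ is a neighborhood of $\bm p$. On this set,
\[
e_b^2\le2\sqrt{dN}\,e_a\qquad\text{and}\qquad e_a^2\le2(\max_im_i)\,e_b^2 .
\]
\end{proposition}

\begin{proof}
The $i$-th determinant is positive at $\bm p$ if $r_i=d$, and vanishes identically otherwise. So $\mathcal U$ is a neighborhood of $\bm p$.

Fix $\bm q\in\mathcal U$ and $i$, and write $F=F_i(\bm p)$.
By the polar decomposition and the sign of the determinant, there is $U\in\mathrm{SO}(d)$ such that $C=UF_i(\bm q)$ makes $CF^\top$ symmetric and positive semidefinite.
This $U$ minimizes $\|UF_i(\bm q)-F\|$. Hence robot $i$ contributes $\|E\|^2$ to $e_b^2$, where $E=C-F$.
With $S=(C+F)/2$, the matrix $ES^\top$ is symmetric, and
\[
S^\top E+E^\top S=C^\top C-F^\top F,\qquad SS^\top=\tfrac14EE^\top+CF^\top\succeq\tfrac14EE^\top .
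\]
Let $e_i^2=\frac12\|C^\top C-F^\top F\|^2$ be the contribution of robot $i$ to $e_a^2$. Lemma~\ref{lem:matrix} and $\|S\|^2\le m_i$ give
\[
\frac{\|E\|^4}{4d}\le\tfrac14\|EE^\top\|^2\le\|S^\top E\|^2\le e_i^2\le2\|S^\top E\|^2\le2m_i\|E\|^2 .
\]
Thus $\|E\|^2\le2\sqrt d\,e_i$. Both claims follow by summing over $i$ and using $\sum_ie_i\le\sqrt N e_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Part (a).} Since $Z_i$ is orthogonal to every $\Omega F_i$, the matrix $Z_iF_i^\top$ is symmetric.
Replacing $X_i$ by $Z_i$ does not change the $i$-th term $a_i$ of \eqref{eq:A}. By Lemma~\ref{lem:matrix},
\begin{equation}
a_i=\|F_i^\top Z_i\|^2+\|Z_iF_i^\top\|^2\le2\|F_i^\top Z_i\|^2,
\label{eq:ai}
\end{equation}
which proves \eqref{eq:form1}.

The bound $\|F_i^\top Z_i\|^2\ge\mu_i\|Z_i\|^2$ is immediate if $m_i\ge d$ or $\mu_i=0$.
Otherwise $F_i$ has full column rank, and $Z_iF_i^\top=F_iZ_i^\top$ gives $Z_i=F_iZ_i^\top F_i(F_i^\top F_i)^{-1}$.
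The columns of $Z_i$ then lie in $\Ran F_i$, on which $F_iF_i^\top\succeq\mu_iI$. So the bound holds again.

For the upper bound in \eqref{eq:form2}, let $b_j$ and $z_j$ be the columns of $F_i$ and $Z_i$, and put $W_j=z_jb_j^\top-b_jz_j^\top$.
As $z_j\perp b_j$, we have $\|W_j\|^2=2\|z_j\|^2$ and
\[
b_l^\top z_j+b_j^\top z_l=b_l^\top(W_j-W_l)b_j .
\]
The squared operator norm of a skew-symmetric matrix is at most half of its squared Frobenius norm. Therefore
\[
a_i\le\tfrac12\sum_{j<l}\|W_j-W_l\|^2\le\tfrac{m_i}2\sum_j\|W_j\|^2=m_i\|Z_i\|^2 .
\]
Minimizing \eqref{eq:form2} over unit vectors $\bm v\perp\mathcal T_a$ gives the eigenvalue bounds.

\emph{Part (b).} Let $\mathcal R=\{(\Omega_iF_i)_i:\Omega_i\in\mathfrak{so}(d)\}$.
Then $\Ran B$ is the orthogonal sum of $\Ran Z$ and $\mathcal R$, and $\mathcal N\perp\mathcal R$. So $\delta=\dim(\mathcal N\cap\Ran Z)$.
By \eqref{eq:ai}, $A\bm v=0$ if and only if $Z\bm v\in\mathcal N$. Hence
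\begin{equation}
\mathcal T_a\subseteq\Null Z\subseteq\Null A,\qquad\dim\Null A=\dim\Null Z+\delta .
\label{eq:null}
\end{equation}
The map $[\bm v;\bm\Omega]\mapsto\bm v$ sends $\Null B$ onto $\Null Z$. Its kernel is given by $\Omega_iF_i=0$ for all $i$, and has dimension $\sum_i\binom{d-r_i}2$.
This proves the formula. The bounds on $\delta$ hold because $\Ran B$ has codimension $s$ in $\mathcal Y$.

By \eqref{eq:null}, it remains to show that the framework is IBR if and only if $\Null Z=\mathcal T_a$ and \eqref{eq:D} holds.
If it is IBR, projecting gives $\Null Z=\mathcal T_a$. If some $r_i\le d-2$, then rotating robot $i$ alone, with $\Omega_i\ne0$ and $\Omega_iF_i=0$, gives an element of $\Null B\setminus\mathcal T_b$. So \eqref{eq:D} holds.
Conversely, assume both conditions and let $[\bm v;\bm\Omega]\in\Null B$.
Then $\bm v\in\mathcal T_a$, with some rotational part $\Omega$, and so $(\Omega_i-\Omega)F_i=0$. By \eqref{eq:D}, $\Omega_i=\Omega$ for all $i$.

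\emph{Part (c).} Equal bearings give equal angles, so LAR and \eqref{eq:D} imply LBR.
Conversely, let the framework be LBR, so that \eqref{eq:D} holds. Let $\bm q^n\to\bm p$ with $e_a(\bm q^n)=0$.
By Proposition~\ref{prop:finite}, for large $n$ there are attitudes $\bm Q^n$ with $\bm\beta(\bm q^n,\bm Q^n)=\bm\beta(\bm p,\bm R)$.
By \eqref{eq:D}, every limit point of $\bm Q^n$ equals $\bm R$, so $\bm Q^n\to\bm R$ by compactness.
Thus $\bm q^n$ is similar to $\bm p$ for large $n$, and the framework is LAR.
\end{proof}

\begin{remark}
A non-degenerate IBR framework satisfies \eqref{eq:D} and has $\delta=\nu=0$. So part (b) contains the theorem of \cite{Presenza,PresenzaRev}.
If the bearing constraints are independent, that is, $s=0$, then $\delta=\nu$. In this case an IBR framework is IAR \emph{only} if it is non-degenerate.
\end{remark}

A positive defect affects the accuracy of angle-based localization in the following way.

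\begin{corollary}
\label{cor:holder}
Let the framework be IBR, and let $\mathcal S$ be the set of configurations similar to $\bm p$.
There is a constant $C$ such that $\operatorname{dist}(\bm q,\mathcal S)\le Ce_a(\bm q)^{1/2}$ for all $\bm q$ near $\bm p$.
If $\delta>0$, no larger exponent is valid.
\end{corollary}

\begin{proof}
As in the proof of (c), the attitudes $\bm Q$ attaining $e_b(\bm q)$ tend to $\bm R$ when $\bm q\to\bm p$.
A similarity near the identity moves $(\bm q,\bm Q)$ into a fixed slice through $(\bm p,\bm R)$ complementary to $\mathcal T_b$, and does not change the bearings.
Since $B$ is injective on the tangent space of this slice, $\operatorname{dist}(\bm q,\mathcal S)=O(e_b(\bm q))$. Now apply Proposition~\ref{prop:finite}.
If $\delta>0$, take $\bm q=\bm p+t\bm v$ with $\bm v\in\Null A\setminus\mathcal T_a$. Then $e_a(\bm q)=O(t^2)$, while the distance has order $|t|$.
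\end{proof}

\section{Relation between Global Angle and Bearing Rigidity}
\label{sec:global}

GAR together with \eqref{eq:D} always implies GBR, so only the converse is in question.
Let $\bm p$ be generic and $\bm\alpha(\bm q)=\bm\alpha(\bm p)$. Equality of the Gram matrices gives
\begin{equation}
F_i(\bm q)=U_iF_i(\bm p),\qquad U_i\in\mathrm O(d).
\label{eq:U}
\end{equation}
If $m_i<d$, the determinant of $U_i$ can be chosen freely.
If $m_i\ge d$, then $U_i$ is unique, and we call $\varepsilon_i=\det U_i$ the \emph{sign} of robot $i$.
The bearings of $(\bm p,\bm R)$ can be reproduced at $\bm q$ exactly when all signs are $+1$, in which case the attitudes $U_iR_i$ do so.
Passing to a mirror image of $\bm q$ reverses all signs.

Both theorems below start from a false solution and extend it, by (S1) and (S2), to a family.
A \emph{branch} is an analytic semialgebraic map $\varphi$ from a product $\mathcal D=\prod_i\mathcal D_i$ of disjoint open balls of $\R^d$ to the set of configurations, such that $\bm\alpha\circ\varphi=\bm\alpha$.
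For a branch, put $L_{ab}(\bm p)=\log\|\varphi_a(\bm p)-\varphi_b(\bm p)\|$.
A \emph{similarity field} is a vector field $\bm p\mapsto[\kappa p_i+\Omega p_i+t]_{i\in\V}$ with constant $\kappa$, $\Omega$ and $t$.

\begin{lemma}
\label{lem:branch}
Let $N\ge d+2$, let $\G-w$ be generically IAR, and let $\varphi$ be a branch.
For distinct $a,b,c\in\V\setminus\{w\}$, the function $L_{ab}-L_{ac}$ does not depend on $p_w$, and its derivative along every similarity field is zero.
\end{lemma}

\begin{proof}
Let $\rho$ list the logarithms of all ratios of distances within $\V\setminus\{w\}$, and put $r=d(N-1)-\binom{d+1}2-1$.
By invariance under similarities, $\rank\mathrm d\rho\le r$ at generic configurations, and hence everywhere.
By the law of cosines, the angle function of $\G-w$ is $f\circ\rho$ for a smooth map $f$. On $\mathcal D$ it therefore equals $f\circ\rho\circ\varphi$, so
\[
A_{\G-w}(\bm p)=\mathrm df\cdot\mathrm d(\rho\circ\varphi)(\bm p)
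\]
as linear maps on $\R^{dN}$.
At generic $\bm p$, the left side has rank $r$ and the last factor has rank at most $r$. Thus these two maps have the same null space.
This null space contains the velocities supported on $w$ and the values of the similarity fields. The claim extends to all of $\mathcal D$ by continuity.
\end{proof}

\subsection{Equivalence from Common Observations}

\begin{definition}
Three robots form a \emph{witness triple} if there are a subgraph $\mathcal K$ of $\G$ with at least $d+2$ vertices and a vertex $w$ of $\mathcal K$ such that $\mathcal K-w$ is generically IAR, and each of the three robots observes $w$ and at least $d-1$ other robots in $\mathcal K$.
The graph $\G$ is \emph{linked} if any two distinct robots with $m_i\ge d$ are joined by a chain of witness triples in which consecutive triples intersect.
\end{definition}

One extra robot can be enough. Take any generically IAR graph with $N\ge d+1$ and all $m_i\ge d-1$.
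Add a robot that is observed by all the others and observes $d-1$ of them. Every triple of the original robots is then a witness triple, so the new graph is linked.

\begin{theorem}
\label{thm:linked}
Let $\G$ be linked and let $\bm p$ be generic in $\R^d$, $d\ge2$.
A configuration $\bm q$ has the angles of $\bm p$ if and only if $\bm q$ or its mirror image has, for suitable attitudes, the bearings of $(\bm p,\bm R)$.
Consequently, the framework is GBR if and only if it is GAR and satisfies \eqref{eq:D}.
\end{theorem}

\begin{proof}
It suffices to show that the robots of a witness triple $\{1,2,3\}$ have the same sign.
Restricting to $\mathcal K$ does not change $U_1,U_2,U_3$, so we may assume that $\mathcal K=\G$.

Suppose that the signs differ. Since $\varepsilon_l$ is the sign of $\det(F_l(\bm q)F_l(\bm p)^\top)$, this is a semialgebraic condition over $\mathbb Q$.
By (S1) and (S2), there is a branch $\varphi$ on which these three determinants are nonzero and not all of the same sign.
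Fix generic positions $p_i\in\mathcal D_i$ for $i\ne w$, and let $x=p_w$ vary in $\mathcal D_w$.
By Lemma~\ref{lem:branch}, the restrictions of $\varphi(\bm p)$ to $\V\setminus\{w\}$ are all similar to one another.
After applying a similarity that depends on $x$, they equal one fixed configuration $[q_i]_{i\ne w}$. This multiplies the three signs by a common factor.

Each $U_l$ is now prescribed, independently of $x$, on $d-1$ independent bearings. So it takes at most two values.
Hence a single triple $(U_1,U_2,U_3)$, with determinants not all equal, occurs for a Zariski dense set of points $x$.
For these $x$, the three rays $q_l+\R_{>0}\,U_l(x-p_l)$ meet at the new position of $w$.
This contradicts Lemma~\ref{lem:rays} in the Appendix.
\end{proof}

\subsection{Equivalence from Redundancy}

\begin{definition}
For $k\ge0$, the graph $\G$ is \emph{$k$-redundant} if $N\ge d+k+1$ and $\G-S$ is generically IAR whenever $|S|\le k$.
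\end{definition}

\begin{theorem}
\label{thm:codim}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] Let $\G$ be $k$-redundant with $k\ge1$. The configurations that are not GAR form a semialgebraic set of codimension at least $k$. Those that are not IAR form one of codimension at least $k+1$.
Outside these two sets, GBR, IBR and \eqref{eq:D} are equivalent, so \eqref{eq:equiv} holds both globally and infinitesimally.
\item[(b)] For every $k\ge0$, there is a $k$-redundant graph whose frameworks are non-degenerate, IAR, IBR and GBR, but not GAR, on a set of codimension $k$. For $k=0$, this set contains every generic configuration.
\end{enumerate}
\end{theorem}

Part (b) is proved in Section~\ref{sec:examples}. The main step towards part (a) is the generic case.

\begin{proposition}
\label{prop:generic}
If $N\ge d+2$ and $\G-w$ is generically IAR for every $w\in\V$, then $(\G,\bm p)$ is GAR for every generic $\bm p$.
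\end{proposition}

\begin{proof}
Otherwise, (S1) and (S2) give a branch $\varphi$ such that $\varphi(\bm p)$ is not similar to $\bm p$ for any $\bm p\in\mathcal D$.
We determine the functions $L_{ab}$ in four steps. Note that $N\ge4$.

\emph{Step 1: separation of variables.}
By Lemma~\ref{lem:branch}, the partial gradient $\nabla_{p_w}L_{ab}$ is the same for all pairs $\{a,b\}$ that avoid $w$. Call it $\gamma_w$.
For any two robots $u$ and $w$, some pair avoids both. Hence $\gamma_u$ and $\gamma_w$ are partial gradients of one function, and the field $[\gamma_w]_{w\in\V}$ has a symmetric Jacobian.
As $\mathcal D$ is convex, this field is the gradient of a function $h$. It follows that
\[
L_{ab}(\bm p)=h(\bm p)+g_{ab}(p_a,p_b)
\]
for smooth functions $g_{ab}$.

\emph{Step 2: the form of $g_{ab}$.}
Let $\xi$ be a similarity field, acting as a derivation.
By Lemma~\ref{lem:branch}, applied with some $w\notin\{a,b,c\}$, we have $\xi g_{ab}=\xi g_{ac}$. So the function $\xi g_{ab}$ is the same for all pairs.
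It depends only on $(p_a,p_b)$, and there are two disjoint pairs. Hence it is a constant $\chi(\xi)$.

The linear functional $\chi$ vanishes on Lie brackets, because derivations annihilate constants.
Every translation field is a bracket of a translation field with the scaling field, and $\mathfrak{so}(d)$ is spanned by brackets when $d\ge3$.
Let $\kappa$ be the value of $\chi$ on the unit scaling field.
For $d=2$, let $\eta$ be its value on the unit rotation field, and let $\theta_{ab}$ be a continuous polar angle of $p_b-p_a$. For $d\ge3$, omit the terms in $\eta$.
Then $g_{ab}-\kappa\log d_{ab}-\eta\theta_{ab}$ is annihilated by all similarity fields.
These fields span the tangent space of $\mathcal D_a\times\mathcal D_b$ at each point. Therefore
\[
g_{ab}=\log c_{ab}+\kappa\log d_{ab}+\eta\theta_{ab}
\]
for constants $c_{ab}>0$.

\emph{Step 3: $\eta=0$ and $\kappa=1$.}
Let $d=2$, and move only $p_b$, along a circular arc centered at $p_a$.
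Along this arc the semialgebraic function $\exp(L_{ab}-L_{ac})$ is a constant multiple of $e^{\eta\theta}$, where $\theta=\theta_{ab}$.
So a nonzero polynomial $P$ satisfies $P(\cos\theta,e^{\eta\theta})=0$ on an interval, and then for all real $\theta$ by analyticity.
If $\eta\ne0$, shifting $\theta$ by multiples of $2\pi$ shows that $P(\cos\theta,\cdot)$ has infinitely many roots for every $\theta$. This forces $P=0$. Hence $\eta=0$.

Now let $d$ be arbitrary. The hypothesis implies that some angle $\alpha_{ijl}$ is measured.
The side lengths $(x,y,z)=(d_{ij},d_{il},d_{jl})$ cover an open subset of $\R^3$. The law of cosines, applied in $\bm p$ and in $\varphi(\bm p)$, gives
\[
\frac xy+\frac yx-\frac{z^2}{xy}
=\frac{c_{ij}}{c_{il}}\Big(\frac xy\Big)^{\kappa}+\frac{c_{il}}{c_{ij}}\Big(\frac yx\Big)^{\kappa}-\frac{c_{jl}^2}{c_{ij}c_{il}}\Big(\frac{z^2}{xy}\Big)^{\kappa}.
\]
Differentiating with respect to $z$ yields $\kappa=1$. Thus the distances in $\varphi(\bm p)$ are $e^{h(\bm p)}c_{ab}d_{ab}$.

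\emph{Step 4: the constants $c_{ab}$ are equal.}
Rescalings of squared distances are studied in general in \cite{GTT}; the case needed here has a direct proof.
Fix $d+2$ robots, and let $M(D)$ be their Cayley--Menger determinant, a homogeneous polynomial in the squared distances $D_{ab}$.
Up to a nonzero factor and an invertible linear change of variables, $M$ is the determinant of a symmetric $(d+1)\times(d+1)$ Gram matrix. In particular, it is irreducible.

Put $M'(D)=M\big((c_{ab}^2D_{ab})\big)$. Since $\varphi(\bm p)$ lies in $\R^d$, the polynomial $M'$ vanishes at $D_{ab}=(p_a-p_b)^\top(p_a-p_b)$ for $\bm p\in\mathcal D$, and hence for all complex $\bm p$.
Every singular complex symmetric matrix of order $d+1$ is the Gram matrix of vectors in $\mathbb C^d$. So $M'$ vanishes wherever $M$ does.
The degrees agree, so $M'$ is a constant multiple of $M$.

For each Hamiltonian path on the $d+2$ robots, the product of the $D_{ab}$ along the path has coefficient $\pm2$ in $M$.
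Indeed, in the bordered determinant it comes only from the two cyclic permutations that close the path through the border index.
Hence the product of the $c_{ab}^2$ is the same along all Hamiltonian paths.
Take a Hamiltonian cycle containing the edges $ab$ and $ac$, and delete one or the other. This gives $c_{ab}=c_{ac}$.
Any three robots belong to a set of $d+2$ robots, so all $c_{ab}$ are equal. Then $\varphi(\bm p)$ is similar to $\bm p$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:codim}(a)]
Let $\mathcal X$ be either of the two exceptional sets. It is semialgebraic over $\mathbb Q$ and invariant under similarities.
Suppose that it is nonempty and has codimension $c$, where $c\le k-1$ in the global case and $c\le k$ in the infinitesimal case.
By (S1), some $\bm p\in\mathcal X$ has $dN-c$ algebraically independent coordinates, and no point of $\mathcal X$ has more.

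We may also assume that the $2d$ coordinates of any two robots are algebraically independent.
To see this, let $f$ be a nonzero rational polynomial, either in the chosen $dN-c$ coordinates or in the coordinates of two robots.
The function $g\mapsto f(g\bm p)$ is analytic on the connected group of orientation-preserving similarities.
It is not identically zero: in the first case it is nonzero at the identity, and in the second case the group is transitive on pairs of distinct points.
There are countably many $f$, so some $g$ avoids all the zero sets. Replace $\bm p$ by $g\bm p$.

The maximal algebraically independent sets of coordinates of $\bm p$ are the bases of a matroid, and each omits $c$ coordinates.
For a basis $J$, let $W_J$ be the set of robots whose coordinates all belong to $J$. Then:
\begin{itemize}
\item $\bm p$ is generic on $W_J$, and $|\V\setminus W_J|\le c$;
\item every pair of robots lies in some $W_J$;
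\item if $J$ and $J'$ differ by one exchange, then $|W_J\cap W_{J'}|\ge N-c-1\ge2$.
\end{itemize}
Moreover, any two bases are joined by a sequence of exchanges.

In the global case, let $\bm\alpha(\bm q)=\bm\alpha(\bm p)$.
Since $c\le k-1$, Proposition~\ref{prop:generic} applies to the subgraph induced by each $W_J$. So $\bm q$ multiplies all distances within $W_J$ by one factor.
By the third property this factor does not depend on $J$, and by the second it applies to every pair.
Thus $\bm q$ is similar to $\bm p$, contrary to $\bm p\in\mathcal X$.

In the infinitesimal case, let $A\bm v=0$. Since $c\le k$, the velocity $\bm v$ is trivial on each $W_J$, so $\dot d_{ab}/d_{ab}$ is constant there.
As before, it has one value $\kappa$ on all pairs. Hence $\bm v-\kappa\bm p$ preserves all distances to first order.
As $|W_J|\ge d+1$, the configuration affinely spans $\R^d$, and so $\bm v-\kappa\bm p$ is an infinitesimal isometry. Thus $\bm v\in\mathcal T_a$, again contrary to $\bm p\in\mathcal X$.

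Finally, a GAR framework is GBR exactly when \eqref{eq:D} holds. By Theorem~\ref{thm:all}(b) and its proof, an IAR framework is IBR exactly when \eqref{eq:D} holds.
\end{proof}

In particular, global bearing rigidity with one robot to spare implies global angle rigidity.

\begin{corollary}
Let $N\ge d+2$, and suppose that each $\G-w$ is GBR at some generic configuration. Then $\G$ is GAR at every generic configuration.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:all}(c), $\G-w$ is LAR at a generic configuration. Its angle function has constant rank near that configuration, so the level set is a manifold tangent to $\Null A_{\G-w}$, as in \cite{AR}.
Hence $\G-w$ is generically IAR, and Proposition~\ref{prop:generic} applies.
\end{proof}

\begin{remark}
The codimension matters for moving teams, since a trajectory may be forced to cross a hypersurface.
Let $\G$ be $2$-redundant and let $\bm p(t)$ be a $C^1$ trajectory. For almost every constant offset $\bm u\in\R^{dN}$, the framework $(\G,\bm p(t)+\bm u)$ is GAR and IAR at \emph{all} times.
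Indeed, the exceptional configurations and the collisions form a finite union of manifolds of dimension at most $dN-2$. The offsets $\bm x-\bm p(t)$ with $\bm x$ in this union form a set of measure zero.
\end{remark}

\section{Examples and Sharpness}
\label{sec:examples}

\subsection{The Constants and the Defect}

Each inequality in \eqref{eq:form1} and \eqref{eq:form2} can hold with equality. Let only one robot sense, so that any element of $\mathcal Y$ arises from some velocity. Let $\mathrm e_1,\dots,\mathrm e_d$ be the standard basis.
For $F_i=[\mathrm e_1\ \mathrm e_2]$ and $Z_i=[\mathrm e_2\ \mathrm e_1]$, we get $\|A\bm v\|^2=4$ and $\|F_i^\top Z_i\|^2=\|Z_i\|^2=2$. Both upper bounds are attained.
Next take the $2d$ bearings $\pm\mathrm e_1,\dots,\pm\mathrm e_d$, so that $\mu_i=2$. Let $Z_i$ have the column $\mathrm e_2$ at the two bearings $\pm\mathrm e_1$, and zeros elsewhere.
Then $Z_iF_i^\top=0$ and $\|A\bm v\|^2=\|F_i^\top Z_i\|^2=2\|Z_i\|^2$. Both lower bounds are attained.

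For a positive defect, take the complete directed graph on $N\ge4$ points in a plane of $\R^3$, with no three collinear.
Then $\Null A$ consists of the four similarity motions in the plane and all normal velocities, so it has dimension $N+4$.
A normal velocity lies in $\Null Z$ exactly when it is an affine function of position. Hence $\Null Z=\mathcal T_a$, of dimension $7$.
The framework is IBR with $\delta=N-3$. It is not IAR, but it is LAR, and the exponent $1/2$ of Corollary~\ref{cor:holder} is exact.

\subsection{The Codimension}

\begin{proof}[Proof of Theorem~\ref{thm:codim}(b)]
Partition the robots into $\V_1$, $\V_2$ and $H$, with $|\V_1|=|\V_2|=d+k+1$ and $|H|=d+k$.
For $a=1,2$, each robot of $\V_a$ observes all other robots of $\V_a\cup H$. Each robot of $H$ observes all of $\V_1$.
Let $\mathcal P$ be the open set of configurations in which any $d+1$ points, not all from $H$, are affinely independent.
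It contains the generic configurations. On $\mathcal P$, we have $r_i=d$ for all $i$, and any $d$ points of $H$ are affinely independent.

\emph{Redundancy.} Let $\bm p\in\mathcal P$, delete at most $k$ robots, and let $\bm v$ preserve the remaining angles to first order.
The remaining part $W$ of $\V_a$ has at least $d+1$ robots. Its triangles are non-collinear and all their angles are measured.
So $\dot d_{ij}/d_{ij}$ is constant on $W$, and $\bm v$ agrees on $W$ with a similarity field $\xi_a$. Subtract this field.
For $i,j\in W$ and a remaining $u\in H$, we then have $\beta_{ij}^\top\dot\beta_{iu}=0$. The $\beta_{ij}$ span $\R^d$, so $\dot\beta_{iu}=0$.
Hence $v_u$ is parallel to $\beta_{iu}$ for every $i\in W$, which forces $v_u=0$.
Thus $\xi_1$ and $\xi_2$ agree at $d$ affinely independent points of $H$, and therefore coincide.
So $\G$ is $k$-redundant and is IAR on $\mathcal P$. By Theorem~\ref{thm:all}(b), it is also IBR there.

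\emph{Global bearing rigidity.} Let $\bm p\in\mathcal P$, and let $(\bm q,\bm Q)$ have the bearings of $(\bm p,\bm R)$.
Corresponding triangles in $\V_a$ are similar, so $\bm q$ agrees on $\V_a$ with $g_a\bm p$ for a similarity $g_a$.
For $i\in\V_a$, the orthogonal part of $g_a$ is the rotation $U_i=Q_iR_i^\top$ of \eqref{eq:U}.
For $u\in H$, the point $q_u$ therefore lies on the line through $g_ap_i$ and $g_ap_u$ for every $i\in\V_a$. Hence $q_u=g_ap_u$.
The orientation-preserving similarities $g_1$ and $g_2$ agree at $d$ affinely independent points, so they are equal. The framework is GBR.

\emph{Failure of global angle rigidity.} Let $\mathcal H\subseteq\mathcal P$ consist of the configurations in which $H$ lies in a hyperplane and reflecting $\V_2$ in that hyperplane causes no collision.
The first $d$ points of $H$ determine the hyperplane, and each of the other $k$ points satisfies one equation. So $\mathcal H$ has codimension $k$. For $k=0$, it contains all generic configurations.
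On $\mathcal H$, the reflection of $\V_2$ preserves every measured angle.
It fixes the affinely spanning set $\V_1$ and moves $\V_2$, so the new configuration is not similar to $\bm p$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

For directed networks in any dimension, angles can lose information relative to body-frame bearings in two ways.
The first is bending at degenerate configurations. It is measured exactly by the defect $\delta$, and it never destroys local uniqueness of the shape.
The second is the loss of one sign per robot. It can destroy global uniqueness even for generic frameworks.
It does not do so for generic frameworks on linked graphs, and for $k$-redundant graphs it is confined to codimension at least $k$.

Our two conditions for the global equivalence are sufficient; we have not characterized all directed graphs for which it holds generically.
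That problem remains open. It would also be useful to design controllers that maintain $k$-redundancy under limited range and field of view.

\appendix
\section{Appendix}

\subsection{A matrix identity}

\begin{lemma}
\label{lem:matrix}
Let $S,E\in\R^{d\times m}$ with $ES^\top$ symmetric. Then
\[
\tfrac12\|S^\top E+E^\top S\|^2=\|S^\top E\|^2+\|ES^\top\|^2\le2\|S^\top E\|^2 .
\]
\end{lemma}

\begin{proof}
With $Y=S^\top E$, the left side is $\|Y\|^2+\Tr(Y^2)$. By symmetry, $\Tr(Y^2)=\Tr\big((ES^\top)^2\big)=\|ES^\top\|^2$.
The Cauchy--Schwarz inequality gives $\Tr(Y^2)\le\|Y\|^2$.
\end{proof}

\subsection{Three concurrent rays}

The proof of the next lemma adapts two devices from multiple-view geometry: the twisted-pair ambiguity of two views \cite{HZ} for $d\ge3$, and the calibrated trilinear form of three planar views \cite{AO} for $d=2$.

\begin{lemma}
\label{lem:rays}
Let $p_1,p_2,p_3\in\R^d$ be non-collinear, let $q_1,q_2,q_3\in\R^d$ be distinct, and let $U_1,U_2,U_3\in\mathrm O(d)$.
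Suppose that the rays $q_l+\R_{>0}\,U_l(x-p_l)$, $l=1,2,3$, have a common point for a Zariski dense set of $x\in\R^d$.
Then $\det U_1=\det U_2=\det U_3$.
\end{lemma}

\begin{proof}
\emph{Case $d\ge3$.} Let $\Pi$ be the orthogonal projection onto $(q_2-q_1)^\perp$, and put $f_l(x)=\Pi U_l(x-p_l)$ for $l=1,2$.
On the dense set, $f_2(x)$ is a positive multiple of $f_1(x)$.
So, in coordinates on $(q_2-q_1)^\perp$, we have the polynomial identities $f_1^af_2^b=f_1^bf_2^a$.
There are $d-1\ge2$ components $f_1^a$, and they are pairwise non-proportional polynomials of degree one.
Hence $f_1^a$ divides $f_2^a$, and $f_2=cf_1$ for a constant $c>0$. Comparing the norms of the linear parts gives $c=1$.

It follows that $\Pi U_2=\Pi U_1$. So $U_1^{-1}U_2$ is the identity or the reflection with normal $U_1^{-1}(q_2-q_1)$.
This vector is the direction of the line $\{f_1=0\}=\{f_2=0\}$, which contains $p_1$ and $p_2$. So the normal is parallel to $p_2-p_1$.
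The same holds for the other two pairs.
If the determinants were not all equal, exactly two factors in
\[
(U_1^{-1}U_2)(U_2^{-1}U_3)(U_3^{-1}U_1)=I
\]
would be reflections and the third would be the identity. The two reflections would coincide, and $p_1,p_2,p_3$ would be collinear.

\emph{Case $d=2$.} Identify $\R^2$ with $\mathbb C$, and describe the line through $p_l$ and $x$ by $t_l(x)=(x-p_l)/(\bar x-\bar p_l)$.
Since $x-t_l\bar x=p_l-t_l\bar p_l$, the parameters of three concurrent lines are a zero of
\[
T_p(t)=\det\begin{bmatrix}1&t_1&p_1-t_1\bar p_1\\1&t_2&p_2-t_2\bar p_2\\1&t_3&p_3-t_3\bar p_3\end{bmatrix}.
\]
The coefficients of the six monomials $t_l$ and $t_jt_l$, $j\ne l$, are differences of distinct points or their conjugates, so they are nonzero. The monomials $1$ and $t_1t_2t_3$ are absent. The same is true of $T_q$.
A factorization of $T_p$ would split off a factor in one variable, say $t_1$, and the coefficients of $t_1^0$ and $t_1^1$ would be proportional.
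Only one of them contains $t_2t_3$, and both are nonzero. So $T_p$ is irreducible.

Each $U_l$ is $z\mapsto u_lz$ or $z\mapsto u_l\bar z$ with $|u_l|=1$. It replaces $t_l$ by $u_l^2t_l^{\varepsilon_l}$, where $\varepsilon_l=\det U_l$. The nonzero polynomial
\[
T'(t)=T_q\big(u_1^2t_1^{\varepsilon_1},u_2^2t_2^{\varepsilon_2},u_3^2t_3^{\varepsilon_3}\big)\prod_{\varepsilon_l=-1}t_l
\]
has degree at most one in each variable. It vanishes at $t(x)$ on the dense set, and hence wherever $t(x)$ is defined.
The pairs $(t_1(x),t_2(x))$ cover an open subset of the unit torus. So the points $t(x)$ are Zariski dense in the irreducible surface $T_p=0$.
Thus $T_p$ divides $T'$, and by degree they are proportional.
The two monomials absent from $T'$ are $\prod_{\varepsilon_l=-1}t_l$ and $\prod_{\varepsilon_l=1}t_l$. They must be $1$ and $t_1t_2t_3$, so all $\varepsilon_l$ are equal.
\end{proof}

\end{document}
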